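# Can rounding the input data replace trimming the state space?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A dynamic program is usually turned into a fully polynomial time approximation scheme (FPTAS) by rounding its input data or by trimming its state space. Woeginger suggested that trimming is the more powerful technique. We prove this, without complexity assumptions, in a formal model of rounding. The model keeps the phases and decisions of the program, requires the costs of all near-optimal solutions to be approximately preserved, and stores one partial solution per table position. It allows guessing and arbitrary computation of the rounded data.

If table positions are updated by linear maps in a fixed dimension $r$, then two DP-benevolent scheduling problems with $n$ jobs require tables of size $2^{n^{\Omega(1/r)}}$. The first is total weighted completion time on four machines with a prescribed job order, even for approximation ratio $2^n$. The second is the makespan of deteriorating jobs, for precision $\Theta(1/n)$. For total weighted late work and precision $\Theta(1/n)$, we obtain the bound $2^{\Omega(\sqrt n)}$ under every rule that computes the new position from the old position and the current decision.

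**Keywords:** Approximation scheme; dynamic programming; rounding; trimming; lower bound; scheduling.

## 1 Introduction

Consider an optimization problem that is solved exactly by a dynamic program with too many states. There are two classical remedies, going back to Sahni [11] and Ibarra & Kim [5]. We may simplify the numbers in the instance and then run an exact program. Or we may leave the numbers alone and, after every phase, discard states that are close to other states. Woeginger [13] calls these techniques *rounding the input data* and *trimming the state space*. He proves that trimming yields an FPTAS for every problem in a large class, the *DP-benevolent* problems.

Woeginger observes that rounding is much more common in the literature, although trimming appears to be stronger. His paper leaves this comparison informal. Many of its examples had already been solved by rounding. One might therefore hope to improve his theorem by showing that every DP-benevolent program becomes small after a suitable preprocessing of its input.

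We show that no such improvement is possible in the following model. A rounding scheme may inspect the whole instance, make many guesses, and choose a new recurrence for every guess. Each recurrence assigns a table position, or *key*, to every partial solution. Among partial solutions with equal keys, one must be at least as good as the others for the rounded costs. Every near-optimal solution must approximately keep its cost under at least one guess.

The *dimension* of a scheme is the dimension in which its key updates are linear. It is constant for the polynomial recurrences of [13, Lemma 5.1] with positive degree-vector. Our results concern three DP-benevolent programs.

- For total weighted completion time on four machines with a prescribed job order, schemes of fixed dimension $r$ need $2^{n^{\Omega(1/r)}}$ table positions. This holds even if they only have to preserve solutions within a factor $1+2^{-n}$ of the optimum, and may distort their costs by a factor $2^n$.
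- The same bound holds for deteriorating jobs [13, Section 8.4], if solutions of at most twice the optimal cost are to be preserved with precision $1/(4n)$.
- For total weighted late work [13, Section 8.6], preserving such solutions with precision $1/(12n)$ takes $2^{\Omega(\sqrt n)}$ positions in every dimension.

The first program is the four-machine version of the recurrence in [13, Section 6.3]. On jobs sorted by Smith's ratio rule, it has roundings of constant dimension and polynomial size. Trimming works for every job order, whereas rounding depends on the order.

The closest earlier result that we know is due to Mastrolilli & Hutter [9]. They show that one particular rule, geometric rounding of knapsack profits, can leave a number of solution values that is exponential in $1/\varepsilon$. Alekhnovich et al. [1] and Jukna & Seiwert [6] prove unconditional lower bounds in general models of dynamic programming. Those bounds do not compare the two techniques.

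Our main argument shows that a linear recurrence of small dimension cannot forget information on many time scales at once. It builds on two known ideas. Ranks stabilize in long matrix products, a fact used in pumping lemmas for rational series (see Berstel & Reutenauer [3]). And a reversible automaton that always knows its latest input bit must accumulate information (Ambainis, Nayak, Ta-Shma & Vazirani [2]). The proof for late work uses the standard encoding argument for augmented indexing, a communication problem going back to Miltersen, Nisan, Safra & Wigderson [10].

**Organization of the paper.** Section 2 fixes notation. Section 3 defines roundings and states the results. Section 4 proves the main lemma, and Section 5 treats the three scheduling problems. Section 6 discusses the assumptions of the model, and Section 7 concludes. The positive results are proved in Appendix A.

## 2 Notation and elementary facts

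Logarithms are to base two. A dynamic program takes one decision from a finite set in each phase. A *solution* is a complete sequence $X$ of decisions. Its cost $f(X)\in[0,\infty]$ is the value that the program assigns to it, with $f(X)=\infty$ if a feasibility test fails. The minimum cost is denoted by $\mathrm{OPT}$. We write $X=PS$ if $X$ consists of a prefix $P$ followed by a suffix $S$.

**Proposition 2.1**

*(i) There are at most $2^{0.7L}$ ways to choose at most $L/8$ out of $L$ positions and to assign a bit to each chosen position.*

*(ii) Let $\mu$ be a probability distribution on a finite set $\Omega$, and let $K\subseteq\Omega^m$ satisfy $\mu^m(K)>(1-\gamma)^m$. Then there are $t$ and $\omega_1,\dots,\omega_{t-1}$ such that*
$$\mu\{\omega:\ (\omega_1,\dots,\omega_{t-1},\omega)\text{ is a prefix of an element of }K\}>1-\gamma .$$

**Proof.** The binary entropy of $1/8$ is less than $0.55$. Hence the number in (i) is at most $2^{0.55L}\,2^{L/8}$. If (ii) were false, then by induction the length-$t$ prefixes of elements of $K$ would have measure at most $(1-\gamma)^t$. For $t=m$ this is a contradiction. ∎

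## 3 Formulation of the main results

**Definition 3.1** *(Table programs)*
A *table program of dimension $r$* for an instance consists of a vector $z_0\in\mathbb R^r$, a real $r\times r$ matrix $\Phi_{k,\delta}$ for every phase $k$ and decision $\delta$, and a *rounded cost* $g(X)\in[0,\infty]$ for every solution $X$. The *key* of a prefix $P=(\delta_1,\dots,\delta_k)$ is
$$z(P)=\Phi_{k,\delta_k}\cdots\Phi_{1,\delta_1}z_0 .$$
If two prefixes $P,P'$ of the same length have the same key, then either $g(PS)\le g(P'S)$ for all $S$, or $g(P'S)\le g(PS)$ for all $S$.

The last requirement is what permits an exact program to store a single prefix per key.

**Definition 3.2** *(Roundings)*
Let $\sigma,\rho\ge1$. A *$(\sigma,\rho)$-rounding of dimension $r$* is a finite family of table programs of dimension $r$, called *guesses*. Guess $j$ has rounded cost $g_j$ and comes with a non-empty set $K_j$ of solutions, subject to the following conditions.

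(i) $f(X)\le g_j(X)$ for all $j$ and $X$.

(ii) $g_j(X)\le\rho f(X)$ for all $j$ and all $X\in K_j$.

(iii) Every solution of cost at most $\sigma\cdot\mathrm{OPT}$ lies in some $K_j$.

The *width* of guess $j$ is the maximum, over $k$, of the number of keys of length-$k$ prefixes of solutions in $K_j$. The *size* of the rounding is the sum of these widths.

Conditions (i)–(iii) express the usual analysis. If $X^*\in K_j$ is optimal and $X$ minimizes $g_j$, then
$$f(X)\le g_j(X)\le g_j(X^*)\le\rho\cdot\mathrm{OPT}.$$
Two-sided errors are accommodated by scaling or shifting $g_j$. The matrices and rounded costs may depend on the entire instance and need not be efficiently computable. Table positions that occur only outside $K_j$ are not counted.

Linearity is less restrictive than it may look. Suppose that rounded data are fed into a program with states $[s_1,\dots,s_\beta]$ and polynomial transitions with arbitrary real coefficients. Give $s_\ell$ an integer weight $d_\ell\ge1$. As in [13, Lemma 5.1], assume that the $\ell$-th component of each transition has weighted degree at most $d_\ell$. Substituting a transition into a monomial then does not increase its weighted degree. So the vector of all monomials of weighted degree at most $\max_\ell d_\ell$ evolves linearly. It determines the state, and may serve as a key of constant dimension.

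Here the objective function and the feasibility tests are arbitrary. Moreover, one coordinate may be omitted from the key, provided that it does not enter the updates of the others and that decreasing it never hurts. This gives the familiar tables that store a smallest cost or a smallest load in each position.

The next proposition shows that the model contains typical rounding schemes.

**Proposition 3.3** *Fix $m$. For all $\sigma\ge1$ and $0<\varepsilon\le1$, the programs in [13] for $Pm||C_{\max}$, $1||\sum w_jU_j$, $Pm|\text{time-dep}|\sum C_j$ and $Pm||\sum w_jC_j$ have $(\sigma,1+\varepsilon)$-roundings of dimension at most $2m+1$ whose size is polynomial in the input length and in $1/\varepsilon$.*

Our main results refer to the programs described in Section 5. All three are DP-benevolent, so that trimming gives an FPTAS for each of them. The numbers in all our instances have $O(n^2)$ bits.

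**Theorem 3.4** *(Roundings of bounded dimension)*
*There is an integer constant $c$ such that the following holds for all integers $r\ge1$ and $T\ge cr^3$. In both statements, the number $n$ of jobs satisfies $T^{48r}\le n\le T^{100r}$.*

*(i) There is an instance of $P4|\text{fixed order}|\sum w_jC_j$ for which every $(1+2^{-n},\,2^n)$-rounding of dimension $r$ has size greater than $2^{\sqrt T}$.*

*(ii) There is an instance of $1|\text{deteriorate}|C_{\max}$ for which every $(2,\,1+\frac1{4n})$-rounding of dimension $r$ has size greater than $2^{\sqrt T}$.*

For fixed $r$, the size therefore exceeds $2^{n^{1/(200r)}}$. Alternatively, take $T=cr^4$. Then $n=2^{\Theta(r\log r)}$, and the size exceeds $2^{r^2}$. Thus roundings of polynomial size with these guarantees need dimension $\Omega(\log n/\log\log n)$ for infinitely many $n$.

**Theorem 3.5** *(Roundings of arbitrary dimension)*
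*For every sufficiently large $k$, there is an instance of $1||\sum w_jV_j$ with $n=5k^2+k+1$ jobs for which every $(2,\,1+\frac1{12n})$-rounding, of any dimension, has size greater than $2^{k/100}$.*

Any rule that computes the new key from the phase, the old key and the decision becomes linear when keys are represented by unit vectors. Theorem 3.5 covers all such rules.

We will obtain our contradictions from one observation. Call two solutions $PS$ and $P'S'$, cut after the same phase, a *fooling pair* if
$$f(PS')>\rho f(P'S')\qquad\text{and}\qquad f(P'S)>\rho f(PS).$$

**Observation 3.6** *If both solutions of a fooling pair lie in $K_j$, then $P$ and $P'$ have different keys in guess $j$.*

**Proof.** Otherwise we may assume by symmetry that $P$ is at least as good as $P'$ for every suffix. Then $f(PS')\le g_j(PS')\le g_j(P'S')\le\rho f(P'S')$. ∎

## 4 The main lemma

Fix $r$ and $T\ge cr^3$, and put $h=48r+1$. We choose $c$ so large that
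$$T\ge48r,\qquad 1+h\log T+\sqrt T<\frac{T}{4r},\qquad \Big(\frac{47}{48}\Big)^T<2^{-\sqrt T}. \tag{1}$$
The middle inequality holds for large $T$ because $r\le T^{1/3}$.

Consider the complete ordered $T$-ary tree with its root on level $0$ and its leaves on level $h$. It has $N\le2T^h$ nodes. Its *tour* is the depth-first traversal, which has one step for entering and one step for leaving each node.

A *pattern* $(v,x)$ consists of a *marked node* $v$ on some level $i\in\{2,\dots,h\}$ and a labeling $x$ of the tree. The nodes on levels $0,\dots,i-1$ have the label $*$, and every other node has label $0$ or $1$. The distribution $\mu$ chooses $i$ uniformly, then $v$ uniformly on level $i$, and all bits independently and uniformly. Two patterns $(v,x)$ and $(v,x')$ are *twins* if $x_v\ne x'_v$ and the labelings agree outside the level of $v$.

A *reader* consists of $r\times r$ matrices $E_{u,0},E_{u,1},E_{u,*},F_u$ and a start vector $z_u\in\mathbb R^r$ for every node $u$. The *run* of a pattern $(v,x)$ starts with $z_v$ and follows the tour from its beginning. It applies $E_{u,x_u}$ on entering $u$ and $F_u$ on leaving $u$. It stops just before leaving $v$, with a vector that we denote by $z(v,x)$.

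A set of patterns has *width at most $M$* if, at every moment of the tour, its runs that reach this moment show at most $M$ different vectors.

**Lemma 4.1** *For every reader, every set $\mathcal A$ of patterns with $\mu(\mathcal A)\ge47/48$ and width at most $M=2^{\sqrt T}$ contains twins $(v,x)$ and $(v,x')$ with $z(v,x)=z(v,x')$.*

**Proof.** Suppose that there are no such twins. We will construct an impossibly short encoding of the labels on one level.

For a node $u$, let $I_u$ be the product of the matrices of all steps strictly between entering and leaving $u$. For a leaf, this is the identity. The matrix $I_u$ depends only on the labels of the proper descendants of $u$. If $v$ is a child of $u$, then
$$I_u=R\,I_v\,R', \tag{2}$$
where $R$ consists of the step leaving $v$ and the tours of the later siblings of $v$. In particular, $\operatorname{rank}I_u\le\operatorname{rank}I_v$. Call $v$ *stable* if equality holds. In that case $\operatorname{rank}(RI_v)=\operatorname{rank}I_v$, so $R$ is injective on the image of $I_v$.

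The stability of a node on level $i$ does not depend on the labels on levels $0,\dots,i-1$. To compute its probability, we may therefore label the entire tree with random bits. Every path from the root to a leaf contains at most $r$ unstable nodes, and a uniformly random path meets each level in a uniformly random node. Hence the marked node of a random pattern is unstable with probability at most $r/(h-1)=1/48$.

Next, consider a level $i$ and a labeling $x$ belonging to that level. Call a node $v$ on level $i$ *present* if $(v,x)\in\mathcal A$. Let $u_1,\dots,u_b$ be the nodes on level $i-1$ in tour order, where $b=T^{i-1}\ge T$. For $0\le t\le b$, define
$$U_t=\operatorname{span}\{z_v:\ v\text{ is a present child of one of }u_{t+1},\dots,u_b\}.$$
These spaces form a decreasing chain in $\mathbb R^r$. So $U_{t-1}\ne U_t$ holds for at most $r$ indices $t$.

Call a child of $u_t$ *good* if it is present and stable and if $U_{t-1}=U_t$. Otherwise call it *bad*. The marked node of a random pattern is bad with probability at most
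$$\frac1{48}+\frac1{48}+\frac rT\le\frac1{16}.$$
We can therefore fix a level $i$, and all labels on deeper levels, such that the expected fraction of bad nodes on level $i$ is at most $1/16$. Put $L=T^i$. By Markov's inequality, at least $2^{L-1}$ labelings of level $i$ have at most $L/8$ bad nodes. We encode each such labeling $x$ by the following data.

1. The set of bad nodes, together with their labels.
2. For every $t$, a list of at most $r$ present children $v'$ of $u_{t+1},\dots,u_b$ whose start vectors span $U_t$. With each $v'$ we record the vector of the run of $(v',x)$ just before it leaves $u_t$.

Each run in the second item belongs to $\mathcal A$ and does reach the stated moment. Hence there are at most $M$ possibilities for each recorded vector. By Proposition 2.1(i), the number of codes is at most $2^{0.7L}(1+LM)^{rL/T}$.

We claim that the code determines $x$. Fix $t$. Let $\Pi_t$ be the product of the matrices for $x$ from the beginning of the tour until just before leaving $u_t$. By linearity, the code determines $\Pi_t$ on $U_t$.

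We recover the labels of the children of $u_t$ from last to first. The label of a bad child is part of the code. For a good child $v$ we have $z_v\in U_{t-1}=U_t$, and so we know the vector
$$\Pi_tz_v=R\,z(v,x),$$
with $R$ as in (2). The matrices $R$ and $I_v$ depend only on the fixed deeper labels and on the labels of later siblings, so they are known as well. The vector $z(v,x)$ lies in the image of $I_v$, on which $R$ is injective. This determines $z(v,x)$. Since $v$ is present and $\mathcal A$ contains no twins with equal final vectors, $z(v,x)$ determines $x_v$. The claim follows.

Consequently $2^{L-1}\le2^{0.7L}(1+LM)^{rL/T}$. As $L\ge20$, this gives $\log(1+LM)\ge T/(4r)$. But $\log(1+LM)\le1+h\log T+\sqrt T$, which contradicts (1). ∎

To deal with guesses, we use $T$ copies of the tree. Suppose that the phases of an instance contain $T$ consecutive intervals, called *segments*. Each segment consists of an opening part, possibly empty, followed by one group of phases for every step of the tour. Suppose also that every sequence $\omega=(\omega_1,\dots,\omega_T)$ of patterns is associated with a solution $X(\omega)$, subject to three conditions.

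**Condition T.1** Every $X(\omega)$ has cost at most $\sigma\cdot\mathrm{OPT}$.

**Condition T.2** The decisions before segment $t$ depend only on $\omega_1,\dots,\omega_{t-1}$. Within segment $t$, where $\omega_t=(v,x)$, the opening decisions depend only on $v$. The decisions for entering a node $u$ depend only on $x_u$, and those for leaving a node $u\ne v$ are fixed.

**Condition T.3** Let $\omega$ and $\omega'$ agree before position $t$, and let $\omega_t,\omega'_t$ be twins with marked node $v$. Then $X(\omega)$ and $X(\omega')$, cut just before leaving $v$ in segment $t$, form a fooling pair.

**Lemma 4.2** *Under Conditions T.1–T.3, every $(\sigma,\rho)$-rounding of dimension $r$ has size greater than $2^{\sqrt T}$.*

**Proof.** Otherwise the number of guesses and all their widths are at most $2^{\sqrt T}$. By Condition T.1 and (1), some guess $j$ satisfies
$$\mu^T\{\omega:\ X(\omega)\in K_j\}\ge2^{-\sqrt T}>(47/48)^T .$$
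Proposition 2.1(ii) yields $\omega_1,\dots,\omega_{t-1}$ and a set $\mathcal A$ of measure at least $47/48$ such that every $\omega_t\in\mathcal A$ can be continued to a sequence $\omega$ with $X(\omega)\in K_j$.

By Condition T.2, the matrices of guess $j$ in segment $t$ define a reader, in which $z_v$ is the key after the opening decisions for $v$. Every vector in a run of a pattern in $\mathcal A$ is the key of a prefix of a solution in $K_j$. Thus $\mathcal A$ has width at most $2^{\sqrt T}$. Lemma 4.1 and Condition T.3 now give a fooling pair in $K_j$ with equal keys at the cut. This contradicts Observation 3.6. ∎

## 5 Three programs that resist rounding

### 5.1 Total weighted completion time with a prescribed job order

**The problem.** In $P4|\text{fixed order}|\sum w_jC_j$, jobs with positive integer lengths $p_j$ and weights $w_j$ are assigned to four identical machines. Each machine processes its jobs in order of their indices. The total weighted completion time is to be minimized. This scheduling model is studied by Bosman, Frascaria, Olver, Sitters & Stougie [4].

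**The dynamic program.** A state consists of the four loads and the cost so far. Assigning job $k$ to a machine with load $s$ adds $p_k$ to that load and $w_k(s+p_k)$ to the cost. The proof of ex-benevolence in [13, Section 6.3] applies to every job order.

**The instance.** Take $T$ copies of the tree and traverse them one after the other. Number their nodes by $\pi(u)\in\{1,\dots,TN\}$ in the order in which they are left. Put
$$n=2TN+1,\qquad B=n^22^n,\qquad W=B^{2TN+1}.$$
The first job has length $1$ and weight $W$, so that $\mathrm{OPT}\ge W$. Every step of the tours contributes one further job.

- The *entry job* of $u$ has length $B^{2\pi(u)}$ and weight $1$.
- The *exit job* of $u$ has length $1$ and weight $WB^{1-2\pi(u)}$.

Call the machines $0,1,2,3$. The solution $X(\omega)$ puts the first job on machine $3$. In a segment with pattern $(v,x)$, the entry job of $u$ goes to machine $x_u$ if $x_u$ is a bit, and to machine $2$ otherwise. The exit job of $v$ goes to machine $1-x_v$. All other exit jobs go to machine $3$.

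**Proof of Theorem 3.4(i).** The bounds on $n$ and Condition T.2 are immediate. We claim that every job except the first contributes at most $nW/B$ to $f(X(\omega))$.

An entry job has weight $1$ and completes by time $nB^{2TN}=nW/B$. An exit job on machine $3$ has weight at most $W/B$ and completes by time $n$. It remains to consider the exit job of a marked node $v$. The only nodes $u$ with $\pi(u)\ge\pi(v)$ that are entered before $v$ is left are $v$ and its proper ancestors. Their entry jobs are on machines $x_v$ and $2$. So the exit job of $v$ completes by time $nB^{2\pi(v)-2}$, and the claim follows.

Hence $f(X(\omega))\le W(1+n^2/B)=(1+2^{-n})W$, which gives Condition T.1.

Now exchange the suffixes of the two solutions in Condition T.3. In both resulting schedules, the entry job and the exit job of $v$ share a machine. The exit job alone then costs at least $WB>2^n\cdot2W$. Thus Condition T.3 holds with $\rho=2^n$, and Lemma 4.2 applies. ∎

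**Remark 5.1** Replace the objective by the maximum of $\sum w_jC_j$ and a threshold given in the input. With one more coordinate to store the threshold, the program remains ex-benevolent. For the threshold $2W$, all solutions $X(\omega)$ are exactly optimal. For this variant, the same proof gives the lower bound for $(1,2^n)$-roundings.

### 5.2 Makespan of deteriorating jobs

**The problem.** In $1|\text{deteriorate}|C_{\max}$, a job started at time $t$ takes $p_j+w_j\max\{0,\min\{t,D\}-d\}$ time units. The makespan on a single machine is to be minimized. Kovalyov & Kubiak [7] give an FPTAS, and the problem is DP-benevolent by [13, Section 8.4].

**The dynamic program.** The jobs are considered in a fixed order of non-decreasing *ratio* $p_j/w_j$. Each job is declared early, tardy or suspended. Call $q_j=1+w_j$ the *multiplier* of job $j$. Initially $s_1=s_3=0$, and $s_2=1$ is the empty product.

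An early job requires $s_1\le d$ and adds $p_j$ to $s_1$. A tardy job replaces $(s_2,s_3)$ by $(q_js_2,\,q_js_3+p_j)$. We will not use suspended jobs. In terms of $\kappa=s_3/s_2$, the cost of a feasible solution is then
$$f=d+s_2\big(\max\{0,s_1-d\}+\kappa\big). \tag{3}$$
A job with ratio $\lambda$ and multiplier $q$ has basic length $p=\lambda(q-1)$. If it is tardy, it increases $\kappa$ by
$$(1-1/q)\,\lambda/s_2, \tag{4}$$
where $s_2$ is the value before the job.

**The instance.** Number the nodes of one tree by $\pi(u)\in\{1,\dots,N\}$ in the order in which they are left, and put $q_u=8^{\pi(u)}$. We generate the jobs with a running ratio $\lambda$, initially $1$. Each of the $T$ segments is built as follows.

- *Opening part.* For every node $u$, create a job with ratio $\lambda$ and multiplier $q_u$.
- *Entering $u$.* Create two jobs with multiplier $q_u$ and ratios $\lambda$ and $\lambda q_u$. Then multiply $\lambda$ by $q_u$.
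- *Leaving $u$.* Create a job with ratio $\lambda$ and multiplier $8^{N+1}/q_u$.

At the end of each segment, multiply $\lambda$ by $8^{N+1}$.

Let $\bar p$ be the total basic length of the jobs in all segments, and put $b=\lfloor\log\bar p\rfloor+1$. Append a *buffer job* with ratio $\lambda$ and multiplier $2^b$, and multiply $\lambda$ by $2^b$. Then, for $i=0,\dots,b-1$, put $\ell_i=\lambda$, append a pair of jobs with $w=1$ and basic lengths $\ell_i$ and $\ell_i+2^i$, and double $\lambda$. Finally put $Z=2\lambda$, and append a last job with $w=1$ and basic length $nZ$, where $n$ is the total number of jobs. Set
$$d=\bar p+\sum_{i=0}^{b-1}\ell_i\le Z,\qquad D=d+2nZ .$$

The ratios are non-decreasing. Since $b=O(TN^2)$, we have $n=O(T^{2h+1})$. Hence $T^{48r}\le n\le T^{100r}$ if $c$ is large enough.

In a segment with pattern $(v,x)$, the solution $X(\omega)$ makes the opening job and the leaving job of $v$ tardy. Of the two jobs for entering $u$, it makes the second tardy if $x_u=1$, and the first otherwise. All other jobs of the segment are early.

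The buffer job and the last job are tardy. Let $e\le\bar p$ be the total length of the early jobs in the segments. In the $i$-th final pair, one job is early and one is tardy. The longer one is early exactly if bit $i$ of $\bar p-e$ equals $1$. Thus $X(\omega)$ is feasible and ends with $s_1=d$.

**Proof of Theorem 3.4(ii).** Condition T.2 holds by construction. Let us follow the quotient $\lambda/s_2$ between the steps of a segment with pattern $(v,x)$. It is $1$ at the beginning. It is $1/q_v$ from the end of the opening part until $v$ is left. Afterwards it is $8^{-(N+1)}$, and at the end of the segment it returns to $1$.

By (4), the step entering $u$ adds at most $q_u\lambda/s_2$ to $\kappa$ if $x_u=1$, and at most $\lambda/s_2$ otherwise. If $u$ has label $1$ and is entered before $v$ is left, then $q_u\le q_v$, because the proper ancestors of $v$ have label $*$. Therefore every tardy job in a segment adds at most $1$ to $\kappa$.

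The quotient $\lambda/s_2$ is also $1$ after the buffer job and after each final pair. These tardy jobs again add at most $1$ each. The last job adds $n$, and the final value of $s_2$ is $Z$. By (3),
$$f(X(\omega))\le Z+Z(2n-1)=2nZ. \tag{5}$$
Every solution costs at least the basic length $nZ$ of the last job. This proves Condition T.1 with $\sigma=2$.

For Condition T.3, let $PS$ and $P'S'$ be the two solutions, with $x_v=1$ and $x'_v=0$. The prefixes have the same value of $s_2$. They differ only in the steps entering $v$ and some earlier nodes $u$ on the same level. These nodes have distinct numbers $\pi(u)<\pi(v)$.

By (4), changing $x_u$ from $0$ to $1$ increases $\kappa$ by $(q_u-1)^2/(q_uq_v)$. For $u=v$ this lies between $49/64$ and $1$. For the earlier nodes, these terms sum to less than $1/7$. Hence
$$\tfrac12<\kappa(P)-\kappa(P')<2. \tag{6}$$
The same change decreases $s_1$ by $\lambda_u(q_u-1)^2$, where $\lambda_u$ is the running ratio just before entering $u$. Since $\lambda_u\le\lambda_v$ for the earlier nodes,
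$$s_1(P')-s_1(P)\ \ge\ \lambda_vq_v^2\Big(\frac{49}{64}-\frac1{63}\Big)>3. \tag{7}$$

The solution $PS'$ ends with $s_1<d$. By (3) and (6), $f(PS')>f(P'S')+Z/2$. The solution $P'S$ is infeasible or ends with $s_1>d+3$. In both cases $f(P'S)>f(PS)+Z$. In view of (5), we have a fooling pair for $\rho=1+1/(4n)$. Lemma 4.2 completes the proof. ∎

### 5.3 Total weighted late work

**The problem.** In $1||\sum w_jV_j$, job $j$ pays $w_j$ for each unit of its processing that takes place after its due date $d_j$. Kovalyov, Potts & Van Wassenhove [8] give an FPTAS, and the problem is DP-benevolent by [13, Section 8.6].

**The dynamic program.** The jobs are considered in a fixed order of non-decreasing due date. *Accepting* job $j$ at load $s$ costs $w_j\max\{0,s+p_j-d_j\}$ and adds $p_j$ to the load. Declaring it *late* costs $w_jp_j$. The program may also defer a job, but our solutions will not do so. They declare the final dummy job of the program late, at no cost.

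**The instance.** The first job has length $2$, due date $1$ and weight $2nW$, where $W$ is specified below. Thus $\mathrm{OPT}\ge2nW$. It is followed by $k$ segments.

For each segment, let $U$ be the smallest power of $4$ that is at least $10n$ times the total length of all preceding jobs. For $j=1,\dots,k$, put
$$a_j=4^jU,\qquad A=\sum_{j=1}^ka_j,\qquad b_j=2^{j+2}A,\qquad B=\sum_{j=1}^kb_j .$$
The segment consists of the following jobs, in this order.

- A first and a second group of *light* jobs, each with lengths $a_1,\dots,a_k$.
- *Test jobs* $i=1,\dots,k$, with length $2a_i$, due date $A+2a_i$ and weight $W/a_i$.
- A third and a fourth group of light jobs, each with lengths $b_1,\dots,b_k$.
- A *guard job*, with length $a_k$, due date $B+6A$ and weight $4W/a_k$.

A light job has weight $1$ and the due date of the next job that is not light. The due dates are then non-decreasing. Let $W$ be the smallest power of $4$ that is at least $10n$ times the total length of all jobs. All weights are integers, and in the solutions considered below the light jobs together cost at most $W/10$.

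The decisions in a segment are specified by a triple $(y,i,\tau)$, where $y,\tau\in\{0,1\}^k$ and $1\le i\le k$.

- In the first group, accept job $j$ if $y_j=1$.
- In the second group, accept job $j$ if $j\le i$ or $y_j=0$.
- Accept test job $i$.
- Accept job $j$ of the third group if $\tau_j=1$, and job $j$ of the fourth group otherwise.
- Accept the guard job.

All other jobs are late. Together with accepting the first job of the instance, every sequence of $k$ triples defines a solution.

**Proof of Theorem 3.5.** Let $s\le U$ be the load at the beginning of a segment. Test job $i$ exceeds its due date by $s+\sum_{j\le i}y_ja_j$. Its cost is therefore at most $W/3$ if $y_i=0$, and between $W$ and $4W/3$ if $y_i=1$. Every late test job costs $2W$. The load before the third group is at most $5A$, so the guard job meets its due date. Hence all our solutions cost at most $4nW\le2\cdot\mathrm{OPT}$.

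Suppose that a rounding has size at most $M=2^{k/100}$, and choose the triples independently and uniformly. Some set $K_j$ contains the resulting solution with probability at least $1/M>(63/64)^k$. By Proposition 2.1(ii), we can fix a segment and all earlier triples such that more than $63/64$ of the triples for this segment can be continued to a solution in $K_j$. Call these triples *extendable*. From now on, keys refer to this guess.

Call $(y,i)$ *rich* if $(y,i,\tau)$ is extendable for more than $3/4$ of all $\tau$. At most $1/16$ of the pairs are not rich. So at least $2^{k-1}$ strings $y$ have at most $k/8$ indices $i$ for which $(y,i)$ is not rich.

We claim that there are rich pairs $(y,i)$ and $(y',i)$ with equal keys after the first group, such that $y_i=1$, $y'_i=0$, and the strings agree in all positions greater than $i$. Suppose not. Encode each of the strings just counted by its key after the first group, its non-rich indices, and its bits at these indices. The bits $y_k,\dots,y_1$ can then be recovered one by one. Proposition 2.1(i) gives $2^{k-1}\le2^{0.7k}M$, which is false for large $k$. This proves the claim.

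The two rich pairs take the same decisions on the second group and on the test jobs. Their keys therefore still agree before the third group. More than $2^{k-1}>M$ strings $\tau$ are extendable with both pairs. So two distinct such strings $\tau,\tau'$ lead to the same key after the third group. We name them such that
$$\sum_j\tau'_jb_j\ \ge\ \sum_j\tau_jb_j+8A .$$
Continue $(y,i,\tau)$ and $(y',i,\tau')$ to solutions $PS$ and $P'S'$ of our family that belong to the chosen guess. Cut both after the third group. Then $P$ and $P'$ have the same key.

We now exchange the prefixes. This changes the cost of the light jobs by at most $W/10$. In a later segment with parameter $U$, it changes the load by at most $U/(10n)$. Thus the cost of all later test jobs changes by at most $W/10$, and all later guard jobs still meet their due dates.

In $PS'$ the current guard job meets its due date, while in $P'S$ it costs at least $4W$. Taking the current test job into account, we get
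$$f(PS')-f(P'S')\ge\frac{2W}3-\frac W5>\frac W3,\qquad f(P'S)-f(PS)\ge4W-\frac{4W}3-\frac W5>\frac W3 .$$
Both original solutions cost at most $4nW$. They therefore form a fooling pair for $\rho=1+1/(12n)$, which contradicts Observation 3.6. ∎

## 6 Discussion of the model

Our theorems limit a technique. They do not say that the constructed instances are hard to optimize. A requirement such as Definition 3.2(iii) is unavoidable if arbitrary preprocessing is permitted. Without it, a scheme could find one good solution by other means and give all remaining solutions infinite rounded cost. Remark 5.1 shows that a separation already follows from requiring all optimal solutions to be preserved.

The restriction on the dimension in Theorem 3.4(i) is also necessary. After every job, round the changed load up to a power of $1+\varepsilon/(2n)$, and represent each vector of rounded loads by its own unit vector. This gives a table program with ratio $1+\varepsilon$ whose dimension and size are polynomial. In effect, it has the boxes of the trimming procedure built into its matrices. For the same reason, Theorem 3.4(i) cannot be extended to arbitrary key updates with comparisons and floor operations. Such operations are sometimes called rounding too, but they round intermediate states rather than input data.

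Theorem 3.5 does permit these operations. Trimming escapes it because the box of a new state may depend on the exact load stored in the old box.

The model does not cover schemes that reorder the phases, introduce additional decisions, or keep lists of incomparable states under one key. For the recurrence of Section 5.1 itself, coordinatewise dominance is covered. The four loads have a fixed sum in every phase, so one state can dominate another only if their loads agree.

## 7 Conclusion

In the model of Section 3, Woeginger's theorem cannot be obtained by rounding the input data. In fixed dimension this fails already for an ex-benevolent program with affine transitions, and even for exponentially large approximation ratios. It also fails for two of the original examples in [13]: in fixed dimension for deteriorating jobs, and in every dimension for weighted late work.

We do not know whether the exponent $\Omega(1/r)$ in Theorem 3.4 can be replaced by an absolute constant. It also remains open to characterize the DP-benevolent programs that have roundings of fixed dimension and polynomial size.

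## A Appendix: Proof of Proposition 3.3

All key updates below are affine. One constant coordinate makes them linear. The first three constructions are standard forms of rounding.

For $Pm||C_{\max}$, round all lengths up to multiples of $\varepsilon p_{\max}/n$. The key consists of the rounded loads, each of which takes $O(n^2/\varepsilon)$ values. The error is at most $\varepsilon p_{\max}\le\varepsilon\,\mathrm{OPT}$.

For $1||\sum w_jU_j$, guess the largest weight $w^*$ of a tardy job, and forbid heavier jobs to be tardy. Round the weights up to multiples of $\varepsilon w^*/n$, which costs at most $\varepsilon w^*$. The key is the rounded tardy weight and takes $O(n^2/\varepsilon)$ values per guess. Prefixes with equal keys are ordered by the total length of their early jobs, with infeasible or forbidden prefixes placed last.

For $Pm|\text{time-dep}|\sum C_j$, every completion time is a product of at most $n$ input factors $1+b_j$. Round these factors up to powers of $1+\varepsilon/(2n)$. This increases every cost by a factor of at most $1+\varepsilon$. The key consists of the sums of the exponents on the $m$ machines, which are polynomially bounded. Prefixes with equal keys are ordered by their rounded cost so far.

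For $Pm||\sum w_jC_j$, we use the fact that jobs with very different ratios hardly interact, an idea also used by Skutella & Woeginger [12]. The ratios $p_j/w_j$ are non-decreasing. Put
$$V=\max_jp_jw_j\le\mathrm{OPT},\qquad \theta_j=\sqrt{Vp_j/w_j},\qquad R=\lceil n^2/\varepsilon\rceil+1 .$$
Then $p_j\le\theta_j$ and $w_j\le V/\theta_j$. Assign job $j$ to the class $\ell$ with $R^{\ell-1}<\theta_j\le R^\ell$, and round its length down to a multiple of $R^{\ell-2}$. When computing the completion time of a job in class $\ell$, count only the rounded lengths from classes $\ell$ and $\ell-1$.

Each job up to and including this one causes an error of at most $R^{\ell-2}$ in its completion time, and hence of at most $V/R$ in the cost. The total error is at most $n^2V/R\le\varepsilon V$. Adding $\varepsilon V$ to the computed cost therefore gives a function $g$ with $f\le g\le(1+\varepsilon)f$.

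For each machine, the key stores the rounded totals of the current class and the preceding class. When the class changes, these totals are shifted or reset, which is a linear operation. Prefixes with equal keys are ordered by their computed cost so far. The dimension is $2m+1$, and the size is at most $(nR^2+1)^{2m}$. ∎

## References

[1] M. Alekhnovich, A. Borodin, J. Buresh-Oppenheim, R. Impagliazzo, A. Magen, and T. Pitassi, 2011. Toward a model for backtracking and dynamic programming, *Computational Complexity 20*, 679–740.

[2] A. Ambainis, A. Nayak, A. Ta-Shma, and U. Vazirani, 2002. Dense quantum coding and quantum finite automata, *Journal of the ACM 49*, 496–511.

[3] J. Berstel and C. Reutenauer, 2011. *Noncommutative Rational Series with Applications*, Cambridge University Press.

[4] T. Bosman, D. Frascaria, N. Olver, R. Sitters, and L. Stougie, 2019. Fixed-order scheduling on parallel machines, *Proceedings of IPCO 2019*, 88–100.

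[5] O. Ibarra and C.E. Kim, 1975. Fast approximation algorithms for the knapsack and sum of subset problems, *Journal of the ACM 22*, 463–468.

[6] S. Jukna and H. Seiwert, 2020. Approximation limitations of pure dynamic programming, *SIAM Journal on Computing 49*; arXiv:2012.12831.

[7] M.Y. Kovalyov and W. Kubiak, 1998. A fully polynomial time approximation scheme for minimizing makespan of deteriorating jobs, *Journal of Heuristics 3*, 287–297.

[8] M.Y. Kovalyov, C.N. Potts, and L.N. Van Wassenhove, 1994. A fully polynomial approximation scheme for scheduling a single machine to minimize total weighted late work, *Mathematics of Operations Research 19*, 86–93.

[9] M. Mastrolilli and M. Hutter, 2006. Hybrid rounding techniques for knapsack problems, *Discrete Applied Mathematics 154*, 640–649.

[10] P.B. Miltersen, N. Nisan, S. Safra, and A. Wigderson, 1998. On data structures and asymmetric communication complexity, *Journal of Computer and System Sciences 57*, 37–49.

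[11] S. Sahni, 1976. Algorithms for scheduling independent tasks, *Journal of the ACM 23*, 116–127.

[12] M. Skutella and G.J. Woeginger, 2000. A PTAS for minimizing the total weighted completion time on identical parallel machines, *Mathematics of Operations Research 25*, 63–75.

[13] G.J. Woeginger, 2000. When does a dynamic programming formulation guarantee the existence of a fully polynomial time approximation scheme (FPTAS)?, *INFORMS Journal on Computing 12*, 57–74.
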